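\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Sharp step-size conditions for the linear stability of symplectic accelerated gradient methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng, Liu and Shang stated that the symplectic Euler scheme for the Lagrangian $\frac12a(t)\|v\|^2-b(t)f(x)$ is linearly stable whenever the scaled steps $\tau_n=h_n\sqrt{b(t_n)/a(t_n)}$ satisfy $L\tau_n^2<4$. We show that this fails for variable steps, with any positive constant in place of $4$, and we find sharp replacements. Our results concern quadratic objectives and two families of systems: the damping $r/t^\alpha$ with $0<\alpha\le1$, and the polynomial Bregman Lagrangians of degree $p\ge2$, for which we put $\alpha=1$. For arbitrary steps the threshold is $h=\frac{\pi a}{2Lb}\frac{d}{dt}\ln(ab)$, and we obtain the corresponding threshold for every consistent kick--drift splitting. For nonincreasing steps in the Bregman family, the sharp constant is $(\sqrt{4+q^2}-q)^2$ with $q=\frac{p-2}{3p}$. If $\tau_n$ stays in a compact part of $(0,2/\sqrt L)$ and has increments $O(n^{-\beta})$, the set of unstable curvatures is empty for $\beta>\alpha$ and can have full measure for $\beta<\alpha/2$. In between, its largest possible Hausdorff dimension is exactly $2(1-\beta/\alpha)$. Finally, no bounded sequence of scaled steps beats the decay of the exact flow on a set of curvatures of positive measure.

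\medskip
\noindent\textbf{Keywords:} accelerated gradient method, symplectic integrator, variable step-size, linear stability, parametric resonance, Hausdorff dimension
\end{abstract}

\section{Introduction}
Consider the problem
\begin{equation}
\min_{x\in\mathbb R^d}f(x),
\end{equation}
where $f$ is convex and of class $C^2$, has an $L$-Lipschitz gradient, and attains its minimum $f^*$. After $n$ iterations, gradient descent has error $O(1/n)$ and Nesterov's method \cite{Nes83} has error $O(1/n^2)$. Su, Boyd and Cand\`es \cite{SBC16} related the latter to the equation $\ddot x+\frac3t\dot x+\nabla f(x)=0$, and Wibisono, Wilson and Jordan \cite{WWJ16} placed this equation in a variational framework. In Euclidean space their Lagrangians have the form
\begin{equation}
\mathcal L(x,v,t)=\tfrac12a(t)\|v\|^2-b(t)f(x).
\end{equation}
The equations of motion $\dot x=y/a$, $\dot y=-b\nabla f(x)$ are Hamiltonian, which has motivated the use of symplectic integrators in optimization \cite{BJW18,DL22}.

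Put
\begin{equation}
\xi=\ln\sqrt{ab},\qquad \Omega=\sqrt{b/a}.
\end{equation}
Throughout the paper, $(a,b)$ belongs to one of two families studied by Cheng, Liu and Shang \cite{CLS25}.
\begin{itemize}
\item[(D)] The \textit{$(\alpha,r)$-damped system} $\ddot x+rt^{-\alpha}\dot x+\nabla f(x)=0$, with $r>0$ and $0<\alpha\le1$. Here $a=b=e^\xi$, $\dot\xi=rt^{-\alpha}$ and $\Omega=1$. We set $q=0$.
\item[(B)] The \textit{polynomial Bregman Lagrangian} $a=t^{p+1}/p$, $b=C_0pt^{2p-1}$, with $C_0>0$ and $p\ge2$. Its flow has error $O(t^{-p})$ \cite{WWJ16}. Here $\dot\xi=\frac{3p}{2t}$ and $\Omega=p\sqrt{C_0}\,t^{p/2-1}$. We set $\alpha=1$ and $q=\frac{p-2}{3p}$.
\end{itemize}
In both cases $\Omega$ is a constant multiple of $e^{q\xi}$. The symplectic Euler scheme is
\begin{equation}\label{SE}
y_{n+1}=y_n-h_nb(t_n)\nabla f(x_n),\qquad x_{n+1}=x_n+\frac{h_n}{a(t_n)}y_{n+1},\qquad t_{n+1}=t_n+h_n .
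\end{equation}
We always assume that $t_0>0$, $h_n>0$ and $t_n\to\infty$. We call $\tau_n=h_n\Omega(t_n)$ the \textit{scaled step}.

Theorem 1.1 of \cite{CLS25}, and its Corollary 1.1 for the family (B), assert that the linearization of \eqref{SE} has bounded trajectories if
\begin{equation}\label{frozen}
L\tau_n^2<4\qquad\text{for all }n.
\end{equation}
The argument given there examines the eigenvalues of each one-step matrix, and these do not control products of different matrices. For the undamped oscillator, Skeel \cite{Ske93} showed that variable steps can destabilize the leapfrog method; see \cite{Wri98,RF11,Pic12} for further studies of this parametric resonance. In (D) and (B) the resonance competes with a damping that tends to zero, and we determine when each prevails. This question differs from the recent negative results for momentum methods with constant parameters \cite{GTD23,Her26,PT26}, where a method that is stable on quadratics fails on a nonquadratic function.

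Linearization at the minimizer decouples \eqref{SE} along the eigenvectors of the Hessian. We therefore take
\[
f(x)=\tfrac12\lambda x^2,\qquad 0<\lambda\le L,\qquad x_0=1,\qquad y_0=0,
\]
and call $\lambda$ the \textit{curvature}. The momentum $y$ is unbounded even for the exact flow, so we measure stability by the positions alone.

\begin{definition}
The growth exponent of a scheme with a given step sequence is
\[
\Gamma(\lambda)=\limsup_{n\to\infty}\frac{\ln x_n^2}{\xi(t_n)} .
\]
\end{definition}

Thus $x_n\to0$ if $\Gamma<0$, and $x_n$ is unbounded if $\Gamma>0$. For comparison, the classical Liouville--Green approximation gives the exponent $-1$ for the exact flow.

Our first result covers all the consistent splittings of \cite[Section 2]{CLS25}. A \textit{kick} of length $h$ is the map $y\mapsto y-hb(t)\nabla f(x)$. A \textit{drift} of length $h$ is $(x,t)\mapsto(x+hy/a(t),\,t+h)$, where $h/a(t)$ may also be replaced by $\int_t^{t+h}1/a$. A \textit{splitting method} is a fixed finite composition of kicks and drifts whose lengths are fixed real multiples of $h_n$, with the lengths of each kind adding up to $h_n$. Intermediate times are assumed to be positive.

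Let $S(\theta)$ be the matrix of a step of size $\theta$ when $a=b=\lambda=1$. By Lemma \ref{lem:order}, its Euclidean operator norm satisfies
\begin{equation}\label{knu}
\|S(\theta)\|=1+\nu\theta^{k+1}+O(\theta^{k+2}),\qquad\theta\downarrow0,
\end{equation}
for some integer $k\ge1$ and some $\nu>0$. One has $(k,\nu)=(1,\frac12)$ for \eqref{SE} and $(k,\nu)=(2,\frac18)$ for the St\"ormer--Verlet method. Define
\begin{equation}\label{H}
H(t)=\frac1{\sqrt L\,\Omega(t)}\left(\frac{\pi\,\dot\xi(t)}{2\nu\sqrt L\,\Omega(t)}\right)^{1/k}.
\end{equation}

\begin{theorem}\label{thm:arb}
Fix a splitting method and $c>0$.\\
(i) If $h_n\le cH(t_n)$ for all large $n$, then $\Gamma(\lambda)\le c^k-1$ for every $\lambda\in(0,L]$.\\
(ii) For every $\tau>0$ there is a step sequence with $h_n\le cH(t_n)$ and $\tau_n\le\tau$ for all $n$, such that $\Gamma(L)=c^k-1$.
\end{theorem}

\begin{corollary}
Condition \eqref{frozen} does not imply linear stability, even if $4$ is replaced by an arbitrarily small positive number. For the scheme \eqref{SE}, the condition $h_n\le cH(t_n)$ guarantees $x_n\to0$ when $c<1$ and admits unbounded trajectories when $c>1$, where
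\[
H(t)=\frac{\pi r}{Lt^\alpha}\quad\text{for (D)},\qquad H(t)=\frac{3\pi}{2C_0pL\,t^{p-1}}\quad\text{for (B)}.
\]
\end{corollary}

\begin{remark}
This restriction is severe. In the family (B) it forces $t_n^p=O(n)$. The continuous-time bound $O(t^{-p})$, evaluated at $t_n$, is then no better than the bound for gradient descent, whatever the value of $p$.
\end{remark}

To allow larger steps, we restrict how they vary. For $p>2$ the steps in \eqref{frozen} must tend to zero, so a natural requirement is monotonicity.

\begin{theorem}\label{thm:mono}
Consider the scheme \eqref{SE} and let $0<\sigma<1$. The supremum of $\Gamma(\lambda)$ over all $\lambda\in(0,L]$ and all nonincreasing step sequences with $L\tau_n^2\le4\sigma^2$ equals
\[
\frac{q\sigma}{1-\sigma^2}-1 .
\]
\end{theorem}

Hence the critical bound on $\sup_nL\tau_n^2$ for nonincreasing steps is $(\sqrt{4+q^2}-q)^2$. It equals $4$ for (D) and for $p=2$, and is smaller for every $p>2$. Its value is about $3.39$ for $p=4$, and it decreases to about $2.87$ as $p\to\infty$.

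Another natural requirement is slow variation. For $\beta>0$, call a step sequence \textit{$\beta$-regular} if
\[
0<\inf_n\tau_n\le\sup_n\tau_n<2/\sqrt L\qquad\text{and}\qquad\tau_{n+1}-\tau_n=O(n^{-\beta}).
\]
Our main theorem determines how many curvatures one such sequence can destabilize.

\begin{theorem}\label{thm:dim}
Consider the scheme \eqref{SE}.\\
(i) If $\beta>\alpha$, every $\beta$-regular sequence has $\Gamma(\lambda)=-1$ for all $\lambda\in(0,L]$.\\
(ii) If $\alpha/2\le\beta\le\alpha$, every $\beta$-regular sequence satisfies
\[
\dim_H\{\lambda\in(0,L]:\Gamma(\lambda)\ne-1\}\le2\Big(1-\frac\beta\alpha\Big).
\]
(iii) Let $0<\beta<\alpha$ and $0<\tau<2/\sqrt L$. There is a $\beta$-regular sequence with $\tau_n=\tau+O(n^{-\beta})$ for which the set $\{\lambda\in(0,L]:\Gamma(\lambda)=+\infty\}$ has Hausdorff dimension exactly $2(1-\beta/\alpha)$ if $\beta\ge\alpha/2$, and has full Lebesgue measure if $\beta<\alpha/2$.
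\end{theorem}

In particular, steps that converge to an arbitrarily small constant can make the discretization of (D) diverge for almost every curvature. The last theorem shows that varying the steps brings no comparable benefit.

\begin{theorem}\label{thm:nogain}
Consider the scheme \eqref{SE} with any step sequence for which $\tau_n$ is bounded. For almost every $\lambda\in(0,L]$,
\[
\limsup_{n\to\infty}e^{\xi(t_n)}x_n^2>0 .
\]
In the family (B), it follows that $\limsup_nn^3(f(x_n)-f^*)>0$ for almost every $\lambda$, for every $p\ge2$.
\end{theorem}

\begin{remark}
Remark 1.1 of \cite{CLS25} suggests on heuristic grounds that $p=4$ does not give the rate $O(n^{-4})$. Theorem \ref{thm:nogain} proves this for all steps satisfying \eqref{frozen}, already on a fixed quadratic in one variable. The exponent $3$ is sharp, since a constant scaled step below $2/\sqrt L$ gives error at most $n^{-3+o(1)}$ by Theorem \ref{thm:dim}(i). The stable runs in \cite{CLS25} use constant scaled steps, and the continuous-time theorems of that paper are not affected by our counterexamples.
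\end{remark}

\begin{remark}
The closest precedent for Theorem \ref{thm:dim} is in spectral theory. For Schr\"odinger operators with potential $O(x^{-\beta})$, Remling \cite{Rem00} proved that WKB asymptotics hold outside a set of energies of dimension at most $2(1-\beta)$; see also \cite{CK01}. Kriecherbauer and Remling \cite{KR01} proved sharpness using finite gap potentials. Our dimension agrees with theirs at $\alpha=1$. For $\alpha<1$, a resonance must overcome the factor $\exp(-cn^{1-\alpha})$, and we know of no earlier dimension formula for growth of this size. We do not use these results, but we borrow ideas from the same field. Feedback from the Pr\"ufer angle goes back at least to \cite{AE78}. Lemma \ref{lem:carmona} is a form of Carmona's formula \cite{Car83}, and Lemma \ref{lem:sieve} is inspired by the sum rule argument of Deift and Killip \cite{DK99}.
\end{remark}

Section \ref{sect:2} reduces the schemes to products of $2\times2$ matrices and proves Theorems \ref{thm:arb} and \ref{thm:nogain}. Section \ref{sect:3} follows an adiabatic invariant and proves Theorems \ref{thm:mono} and \ref{thm:dim}(i). Section \ref{sect:4} completes the proof of Theorem \ref{thm:dim}, and Section \ref{sect:5} lists some remaining questions.

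\section{Splitting Methods with Variable Step-Sizes}\label{sect:2}
We write $\omega=\sqrt\lambda$ and
\[
\theta_n=\omega\tau_n,\qquad\varepsilon_n=\xi(t_{n+1})-\xi(t_n),\qquad\rho_n=\frac{\dot\xi(t_n)}{\omega\,\Omega(t_n)},\qquad D_n=\diag(1,e^{-\varepsilon_n}).
\]
The rescaled state is $z_n=(x_n,w_n)^T$, where $w_n=e^{-\xi(t_n)}y_n/\omega$. Constants denoted by $C$ may change from line to line.

\begin{lemma}\label{lem:normal}
Suppose that $\tau_n$ is bounded.\\
(i) The sequence $\rho_n$ decreases to $0$, $\varepsilon_n=(1+o(1))\rho_n\theta_n$, and $\sum\theta_n=\sum\varepsilon_n=\infty$. In the family (B), $t_n^{p/2}=O(n)$.\\
(ii) If also $\inf\tau_n>0$, then $\varepsilon_n\asymp n^{-\alpha}$. The constants depend on the step sequence only through upper and lower bounds for $\tau_n$.\\
(iii) Every splitting method satisfies $z_{n+1}=D_n\big(S(\theta_n)+O(\theta_n\varepsilon_n)\big)z_n$. For \eqref{SE} we have exactly
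\begin{equation}\label{rec}
z_{n+1}=D_nS(\theta_n)z_n,\qquad
S(\theta)=\begin{pmatrix}1&\theta\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-\theta&1\end{pmatrix}=\begin{pmatrix}1-\theta^2&\theta\\-\theta&1\end{pmatrix}.
\end{equation}
\end{lemma}

\begin{proof}
Since $\Omega$ is nondecreasing, $h_n$ is bounded and $\sum\theta_n=\infty$. Hence $t_{n+1}/t_n\to1$, and $\varepsilon_n\sim h_n\dot\xi(t_n)=\rho_n\theta_n$. Also $\xi(t)\to\infty$. In (D), $\rho_n$ is proportional to $t_n^{-\alpha}$ and $t_{n+1}-t_n=\tau_n$. In (B), $\rho_n$ is proportional to $t_n^{-p/2}$ and $t_{n+1}^{p/2}-t_n^{p/2}\asymp\tau_n$. This proves (i) and (ii).

During step $n$, use the variables $x$ and $e^{-\xi(t_n)}y/\omega$. Both $\dot a/a$ and $\dot b/b$ are constant multiples of $\dot\xi$, so $a$ and $b$ change by factors $1+O(\varepsilon_n)$ within the step. A kick or drift of length $uh_n$ is therefore a shear with coefficient $\mp u\theta_n(1+O(\varepsilon_n))$. In \eqref{SE} the coefficients are exactly $\mp\theta_n$. Passing to the scaling at time $t_{n+1}$ gives the factor $D_n$.
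\end{proof}

All these maps are invertible, so $z_n\ne0$. Since $\rho_n$ is positive and decreasing, summation by parts gives
\begin{equation}\label{abel}
\sum_{j<n}\rho_j(W_{j+1}-W_j)=O(1)\qquad\text{for every bounded sequence }W_j.
\end{equation}

\begin{lemma}\label{lem:order}
For every splitting method there are an integer $k\ge1$ and a symmetric matrix $Q$ with eigenvalues $\pm\nu$, $\nu>0$, such that $S(\theta)^TS(\theta)=I+2\theta^{k+1}Q+O(\theta^{k+2})$. In particular \eqref{knu} holds.
\end{lemma}

\begin{proof}
The matrix $S$ is a polynomial in $\theta$ with determinant $1$, and
\[
S(\theta)=I+\theta J+O(\theta^2),\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
A nonconstant polynomial is unbounded, so $S^TS-I$ is not identically zero. It vanishes to second order at $0$. Its first nonzero coefficient is symmetric, and has trace zero because $\det(S^TS)=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:arb}]
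Suppose that $h_n\le cH(t_n)$ for large $n$. Then $\theta_n\to0$, and \eqref{H} gives
\[
2\nu\theta_n^{k+1}=\pi u_nh_n\dot\xi(t_n),\qquad u_n:=\Big(\frac{h_n}{H(t_n)}\Big)^k\Big(\frac\lambda L\Big)^{(k+1)/2}\in[0,c^k].
\]
In particular $\theta_n^{k+1}=O(\varepsilon_n)$. Write $z_n=\|z_n\|(\cos\phi_n,-\sin\phi_n)^T$. The quadratic form of $Q$ on this unit vector is $\nu\cos(2\phi_n-\phi_*)$ for a fixed $\phi_*$. By Lemmas \ref{lem:normal} and \ref{lem:order}, with a suitable choice of the angles modulo $2\pi$,
\begin{align}
\phi_{n+1}-\phi_n&=(1+o(1))\theta_n,\label{angle}\\
\ln\|z_{n+1}\|^2-\ln\|z_n\|^2&=\varepsilon_n\big[\pi u_n\cos(2\phi_n-\phi_*)-2\sin^2\phi_n+o(1)\big].\label{amp}
\end{align}
The bracket is at most $F(\phi_n)+o(1)$, where
\[
F(\phi)=\pi c^k\max\{\cos(2\phi-\phi_*),0\}-2\sin^2\phi .
\]
The mean of $F$ is $\bar F=c^k-1$. Let $G$ be a periodic primitive of $F-\bar F$. By \eqref{angle} and Lemma \ref{lem:normal}(i),
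\[
\varepsilon_n(F(\phi_n)-\bar F)=\rho_n\big(G(\phi_{n+1})-G(\phi_n)\big)+o(\varepsilon_n).
\]
Hence $\sum_{j<n}\varepsilon_jF(\phi_j)=(c^k-1+o(1))\xi(t_n)$ by \eqref{abel}. Summing \eqref{amp} proves (i).

For (ii), take $\lambda=L$ and decrease $\tau$ if necessary to keep the intermediate times positive. Put $\bar h(t)=\min\{cH(t),\tau/\Omega(t)\}$, which equals $cH(t)$ for large $t$. Define recursively
\[
h_n=\begin{cases}\bar h(t_n),&\cos(2\phi_n-\phi_*)>0,\\ \bar h(t_n)/(1+t_n),&\text{otherwise}.\end{cases}
\]
These steps are bounded below on bounded time intervals, so $t_n\to\infty$. The bracket in \eqref{amp} now equals $F(\phi_n)+o(1)$, and so $\ln\|z_n\|^2=(c^k-1+o(1))\xi(t_n)$. By \eqref{angle}, $\phi_n\to\infty$ with increments tending to zero. Thus $x_n^2\ge\|z_n\|^2/2$ infinitely often, and $\Gamma(L)=c^k-1$.
\end{proof}

In the rest of the paper the scheme is \eqref{SE} and $\tau_n$ is bounded.

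\begin{lemma}\label{lem:pos}
Replacing $x_n^2$ by $\|z_n\|^2$ changes neither $\Gamma(\lambda)$ nor the truth of $\limsup_ne^{\xi(t_n)}x_n^2>0$.
\end{lemma}

\begin{proof}
Let $n'>n$ be the first index with $\sum_{n\le j<n'}\theta_j\ge1$. These sums are bounded, so $\xi(t_{n'})-\xi(t_n)\to0$ by Lemma \ref{lem:normal}(i). Put $X=\max_{n\le j\le n'}|x_j|$. Iterating $w_{j+1}=e^{-\varepsilon_j}(w_j-\theta_jx_j)$ gives
\[
w_j=e^{\xi(t_n)-\xi(t_j)}w_n+O(X),\qquad n\le j\le n'.
\]
Summing $x_{j+1}-x_j=\theta_j(w_j-\theta_jx_j)$ over $n\le j<n'$ then gives $|w_n|\le CX$. Thus $|x_n|\le\|z_n\|\le CX$, and both claims follow.
\end{proof}

For a fixed step sequence, \eqref{rec} and $z_0=(1,0)^T$ define $z_n$ as a polynomial in $\omega$.

\begin{lemma}\label{lem:carmona}
For every $n\ge1$,
\[
\int_{\mathbb R}\frac{e^{\xi(t_0)-\xi(t_n)}}{\|z_n(\omega)\|^2}\,d\omega=\frac\pi{\tau_0}.
\]
\end{lemma}

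\begin{proof}
Let $T=D_{n-1}S(\omega\tau_{n-1})\cdots D_0S(\omega\tau_0)$, and let $m(\omega)$ be the ratio of the second entry to the first entry of the row $(1,\ii)T$. We compute this row from the left, beginning with the ratio $\ii$. The three factors of $D_jS(\omega\tau_j)$ act on the ratio successively by
\[
m\mapsto e^{-\varepsilon_j}m,\qquad m\mapsto m+\omega\tau_j,\qquad-1/m\mapsto-1/m+\omega\tau_j.
\]
For $\im\omega\ge0$ these maps preserve the open upper half-plane. Hence the rational function $m$ has no poles in $\im\omega\ge0$. The same formulas show inductively that $m(\omega)=-1/(\tau_0\omega)+O(|\omega|^{-2})$ at infinity. Integration around a large half-disc gives $\int_{\mathbb R}\im m=\pi/\tau_0$. For real $\omega$ we have $\im m=\det T/\|z_n\|^2$, and $\det T=e^{\xi(t_0)-\xi(t_n)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nogain}]
By Lemma \ref{lem:carmona} and Fatou's lemma, $\liminf_ne^{-\xi(t_n)}\|z_n\|^{-2}$ is finite for almost every $\omega$. Lemma \ref{lem:pos} gives the first claim. In (B), $e^{\xi(t_n)}=\sqrt{C_0}\,t_n^{3p/2}=O(n^3)$ by Lemma \ref{lem:normal}(i).
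\end{proof}

\section{Adiabatic Analysis}\label{sect:3}
For $|s|<1$, put $\chi(s)=\operatorname{artanh}s$, $\varphi(s)=2\arcsin s$ and
\[
P(s)=\diag\big(e^{-\chi(s)/2},e^{\chi(s)/2}\big)\,U,\qquad U=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.
\]
Direct multiplication gives
\begin{equation}\label{rot}
US(2s)U^{-1}=\begin{pmatrix}1-2s^2&-2s(1+s)\\2s(1-s)&1-2s^2\end{pmatrix},\qquad P(s)S(2s)P(s)^{-1}=R(\varphi(s)),
\end{equation}
where $R(\varphi)$ is the counterclockwise rotation through $\varphi$. Set
\[
s_n=\theta_n/2,\qquad\varphi_n=\varphi(s_n),\qquad Z_n=P(s_n)z_n .
\]
In this section $\phi_n$ denotes the polar angle of $Z_n$. If $\sup s_n<1$, then $\|Z_n\|\asymp\|z_n\|$.

We split the change of $s_n$ into a smooth increase and a correction. Fix $\kappa\ge0$ and, for large $n$, define
\[
s_n'=s_ne^{\kappa\varepsilon_n},\qquad Z_n'=P(s_n')z_{n+1},\qquad d_n=\chi(s_n')-\chi(s_{n+1}).
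\]
Let $\psi_n$ be the polar angle of $Z_n'$. It does not depend on $h_{n+1}$. The sums below begin at a fixed large index.

\begin{lemma}\label{lem:adiabatic}
Suppose that $s_n\le\sigma<1$ and $\sum_{j<n}|d_j|=O(\xi(t_n))$. Then
\[
\sum_{j<n}d_j\cos2\psi_j-o(\xi(t_n))\ \le\ \ln\|Z_n\|^2+\xi(t_n)\ \le\ \sum_{j<n}|d_j|+o(\xi(t_n)).
\]
\end{lemma}

\begin{proof}
We have $Z_{n+1}=\diag(e^{d_n/2},e^{-d_n/2})Z_n'$. This map changes angles by $O(|d_n|)$. By concavity of the logarithm,
\begin{equation}\label{drop}
d_n\cos2\psi_n\le\ln\frac{\|Z_{n+1}\|^2}{\|Z_n'\|^2}=\ln\big(e^{d_n}\cos^2\psi_n+e^{-d_n}\sin^2\psi_n\big)\le|d_n|.
\end{equation}
Next, $Z_n'=P(s_n')D_nP(s_n)^{-1}R(\varphi_n)Z_n$. The matrix $e^{\varepsilon_n/2}P(s_n')D_nP(s_n)^{-1}$ has determinant $1$. It therefore equals $I+\varepsilon_nB(s_n)+O(\varepsilon_n^2)$, with $B$ traceless and smooth on $[0,\sigma]$. Consequently there is a smooth complex function $A$ on $[0,\sigma]$ such that
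\begin{align}
\ln\frac{\|Z_n'\|^2}{\|Z_n\|^2}&=-\varepsilon_n+\rho_n\re\big(2s_nA(s_n)e^{2\ii(\phi_n+\varphi_n)}\big)+o(\varepsilon_n),\label{smooth}\\
\phi_{n+1}&=\phi_n+\varphi_n+O(\varepsilon_n+|d_n|).\notag
\end{align}
Here we used $\varepsilon_n\sim2\rho_ns_n$.

The function $\tilde A(s)=2sA(s)/(1-e^{-2\ii\varphi(s)})$ is smooth on $[0,\sigma]$, because its denominator has a simple zero at $0$ and no other zero there. Put $W_n=\tilde A(s_n)e^{2\ii\phi_n}$. Since $s_{n+1}-s_n=O(\varepsilon_n+|d_n|)$,
\[
2s_nA(s_n)e^{2\ii(\phi_n+\varphi_n)}=\tilde A(s_n)\big(e^{2\ii(\phi_n+\varphi_n)}-e^{2\ii\phi_n}\big)=W_{n+1}-W_n+O(\varepsilon_n+|d_n|).
\]
By \eqref{abel}, $\rho_n\to0$ and the hypothesis on $d_j$, the oscillating terms in \eqref{smooth} have sum $o(\xi(t_n))$. Summing \eqref{drop} and \eqref{smooth} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mono}]
Take $\kappa=q$. Since $\Omega$ is proportional to $e^{q\xi}$, we have $s_{n+1}/s_n'=h_{n+1}/h_n$. Thus $h_{n+1}\le h_n$ is equivalent to $d_n\ge0$. When $s_n\le\sigma$, telescoping gives
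\begin{equation}\label{budget}
\sum_{j<n}d_j=\sum_{j<n}\big(\chi(s_j')-\chi(s_j)\big)+O(1)=\sum_{j<n}\frac{qs_j}{1-s_j^2}\,\varepsilon_j+o(\xi(t_n)).
\end{equation}
Lemma \ref{lem:adiabatic} now gives $\Gamma(\lambda)\le q\sigma/(1-\sigma^2)-1$. If $q=0$, constant steps attain this value, by Lemmas \ref{lem:adiabatic} and \ref{lem:pos}.

Suppose that $q>0$ and take $\lambda=L$. Choose $\eta\in(0,1)$ and $s_*\in(0,\sigma)$ with $\varphi(s_*)/\pi$ irrational. By density of irrational rotations and compactness, there is an integer $N$ such that every angle $\phi$ satisfies
\[
\cos2(\phi+j\varphi(s_*))>1-\eta/2\qquad\text{for some }1\le j\le N.
\]
We specify the steps through $s_n$. Put $s_n=s_*$ for $n\le n_0$. For $n\ge n_0$, put
\[
s_{n+1}=\begin{cases}s_*,&\cos2\psi_n\ge1-\eta\quad\text{(a reset)},\\ s_n',&\text{otherwise}.\end{cases}
\]
Suppose that $s_n=s_*$ with $n\ge n_0$. For $j\le N$ and up to the next reset,
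\[
s_{n+j-1}'=s_*+o(1),\qquad\psi_{n+j-1}=\phi_n+j\varphi(s_*)+o(1),
\]
where the errors tend to zero as $t_n\to\infty$, uniformly in $\phi_n$. If $n_0$ is large, a reset therefore occurs within $N$ steps, before $s_n$ can exceed $\sigma$. By induction $s_*\le s_n\le\sigma$ for all $n$. It follows that $t_n\to\infty$ and $s_n\to s_*$. The steps are nonincreasing because $s_{n+1}\le s_n'$.

For $j\ge n_0$, $d_j$ vanishes unless $\cos2\psi_j\ge1-\eta$. By \eqref{budget} and Lemmas \ref{lem:adiabatic} and \ref{lem:pos},
\[
\Gamma(L)\ge(1-\eta)\frac{qs_*}{1-s_*^2}-1.
\]
Letting $\eta\to0$ and $s_*\to\sigma$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}(i)]
Take $\kappa=0$. Then $d_n=O(n^{-\beta})=o(\varepsilon_n)$ by Lemma \ref{lem:normal}(ii). Lemma \ref{lem:adiabatic} gives $\ln\|Z_n\|^2=-(1+o(1))\xi(t_n)$, and Lemma \ref{lem:pos} applies.
\end{proof}

\section{Resonant Curvatures}\label{sect:4}
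We first show that a slowly varying sequence cannot resonate with many curvatures at once. Fix a $\beta$-regular sequence with $\beta\le\alpha$, and a point $\omega_0\in(0,\sqrt L]$. Write $\omega=\omega_0+r_0\zeta$ with $\zeta$ complex. Choose $r_0\in(0,\omega_0/2)$ so small that all the numbers $s_n=\omega\tau_n/2$ stay in a compact subset of the open unit disc when $|\zeta|\le2$. Since $\re\varphi'>0$ on the unit disc, there is $c>0$ with
\begin{equation}\label{imphi}
\im\varphi_n\ge c\im\zeta\qquad\text{on }\ \mathbb D^+=\{|\zeta|\le1,\ \im\zeta\ge0\}.
\end{equation}

Let $V=\frac1{\sqrt2}\left(\begin{smallmatrix}1&\ii\\1&-\ii\end{smallmatrix}\right)$. By \eqref{rot}, the vectors $e^{\xi(t_n)/2}VZ_n$ evolve by the matrices
\[
G_n(\zeta)=V\big[e^{\varepsilon_n/2}P(s_{n+1})D_nP(s_n)^{-1}\big]V^{-1}G_n^0,\qquad G_n^0=\diag(e^{\ii\varphi_n},e^{-\ii\varphi_n}).
\]
These are holomorphic and uniformly bounded on $|\zeta|\le2$. For real $\zeta$ they belong to $V\,SL(2,\mathbb R)\,V^{-1}=SU(1,1)$, so $G_n^*\Sigma G_n=\Sigma$ with $\Sigma=\diag(-1,1)$. Moreover, uniformly on $|\zeta|\le2$,
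\begin{equation}\label{close}
G_n=G_n^0+O(\delta)\qquad\text{for }N\le n<2N,\quad\delta=N^{-\beta}.
\end{equation}
For an interval $\mathcal I$ of integers, let $T_{\mathcal I}$ be the time-ordered product of the $G_n$ with $n\in\mathcal I$, and put $\ell_{\mathcal I}=\ln|(T_{\mathcal I})_{22}|$. A matrix $T\in SU(1,1)$ has $|T_{22}|\ge1$ and $\|T^{\pm1}\|=|T_{22}|+\sqrt{|T_{22}|^2-1}$. Hence for real $\zeta$,
\begin{equation}\label{norm}
\ell_{\mathcal I}\ge0,\qquad\ln\|T_{\mathcal I}^{\pm1}\|\le\ell_{\mathcal I}+\sqrt{2\ell_{\mathcal I}} .
\end{equation}

We shall use Landau's lemma \cite[\S3.9, Lemma $\alpha$]{Tit86}. Suppose that $F$ is holomorphic on $|\zeta|\le2$, that $F(0)\ne0$, and that $|F|<e^\Lambda|F(0)|$ there, with $\Lambda>1$. Then, with an absolute constant $C$,
\begin{equation}\label{landau}
\Big|\frac{F'(\zeta)}{F(\zeta)}-\sum_{\zeta'}\frac1{\zeta-\zeta'}\Big|\le C\Lambda\qquad\text{for }|\zeta|\le\tfrac12,
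\end{equation}
where $\zeta'$ runs over the zeros of $F$ in $|\zeta'|\le1$, with multiplicity.

\begin{lemma}\label{lem:sieve}
There is a constant $C_1$ such that the following holds for all large $N$, with $\delta=N^{-\beta}$. Let $\mathcal I\subset[N,2N)$ and $0<\eta\le\frac14$, and let $\zeta_1,\dots,\zeta_M\in[-\frac14,\frac14]$ have mutual distances at least $\eta$. Then
\[
\sum_{l=1}^M\ell_{\mathcal I}(\zeta_l)\le C_1|\mathcal I|\Big(\frac{\delta^2}\eta+M\eta\Big).
\]
\end{lemma}

\begin{proof}
\textit{Step 1: estimates in $\mathbb D^+$.} The matrix $G_n^*\Sigma G_n-(G_n^0)^*\Sigma G_n^0$ vanishes for real $\zeta$. By \eqref{close} and Cauchy's estimates, its first derivatives are $O(\delta)$ on $\mathbb D^+$. It is therefore $O(\delta\im\zeta)$. On the other hand, by \eqref{imphi},
\[
(G_n^0)^*\Sigma G_n^0-\Sigma=\diag\big(1-e^{-2\im\varphi_n},\,e^{2\im\varphi_n}-1\big)\ge c'(\im\zeta)I
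\]
for some $c'>0$. Thus $G_n^*\Sigma G_n\ge\Sigma$ on $\mathbb D^+$ when $N$ is large.

Apply the matrices $G_n$, $n\in\mathcal I$, successively to $(0,1)^T$, and call the resulting vectors $(X_n,Y_n)^T$. They satisfy $|Y_n|^2-|X_n|^2\ge1$. In particular $(T_{\mathcal I})_{22}$ has no zeros in $\mathbb D^+$, and $m_n=X_n/Y_n$ has modulus below $1$. By \eqref{close},
\[
m_{n+1}=e^{2\ii\varphi_n}m_n+O(\delta).
\]
The initial ratio is $0$, so \eqref{imphi} gives $|m_n|\le C\delta/\im\zeta$. The function
\[
u=\ell_{\mathcal I}-\sum_{n\in\mathcal I}\ln|(G_n)_{22}|=\sum_{n\in\mathcal I}\ln\Big|1+\frac{(G_n)_{21}}{(G_n)_{22}}\,m_n\Big|
\]
is harmonic near $\mathbb D^+$. For real $\zeta$ we have $|(G_n)_{22}|^2=1+|(G_n)_{12}|^2=1+O(\delta^2)$. Hence, with $B=C|\mathcal I|\delta^2$ for a suitable $C$,
\begin{equation}\label{ubounds}
u\ge-B\ \text{ on }[-1,1],\qquad|u(\zeta)|\le B/\im\zeta\ \text{ on }\mathbb D^+ .
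\end{equation}

\textit{Step 2: a local sum rule.} For an interior point $\zeta$, the Poisson kernel of the half-disc at a boundary point $\zeta'$ is
\[
\frac{(1-|\zeta|^2)(1-\zeta'^2)\im\zeta}{\pi|\zeta-\zeta'|^2|1-\zeta\zeta'|^2}\ \text{ on the diameter},\qquad
\frac{2(1-|\zeta|^2)\im\zeta\,\im\zeta'}{\pi|\zeta-\zeta'|^2|\bar\zeta-\zeta'|^2}\ \text{ on the arc}.
\]
Apply Poisson's formula to $u+B$. By \eqref{ubounds}, this function is nonnegative on the diameter, and the arc contributes $O(B)$ when $|\zeta|\le\frac12$. Taking $\zeta=\ii/2$ gives
\[
\int_{-1}^1(1-\zeta'^2)\big(u(\zeta')+B\big)\,d\zeta'\le CB.
\]
Now take $\zeta=\zeta_l+\ii\eta$ and sum over $l$. The separation of the points gives $M\le1/\eta$ and $\sum_l\eta/|\zeta_l+\ii\eta-\zeta'|^2\le C/\eta$ for real $\zeta'$. Therefore
\begin{equation}\label{usum}
\sum_lu(\zeta_l+\ii\eta)\le CB/\eta.
\end{equation}

\textit{Step 3: return to the real axis.} Apply \eqref{landau} to $F=(T_{\mathcal I})_{22}$, with $\Lambda=C|\mathcal I|$. This is allowed because $|F(0)|\ge1$. By Step 1 all the zeros in \eqref{landau} lie below the real axis, so $\re\frac{\ii}{\zeta-\zeta'}\ge0$ when $\im\zeta\ge0$. The vertical derivative $\re(\ii F'/F)$ of $\ell_{\mathcal I}$ is thus at least $-C|\mathcal I|$ on the segment from $\zeta_l$ to $\zeta_l+\ii\eta$. Also $\ln|(G_n)_{22}(\zeta_l+\ii\eta)|\le C(\delta^2+\eta)$. It follows that
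\[
\ell_{\mathcal I}(\zeta_l)\le\ell_{\mathcal I}(\zeta_l+\ii\eta)+C|\mathcal I|\eta\le u(\zeta_l+\ii\eta)+C|\mathcal I|(\delta^2+\eta).
\]
Summing over $l$ and using \eqref{usum} and $M\le1/\eta$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}(ii)]
Countably many intervals $|\omega-\omega_0|\le r_0/4$ cover $(0,\sqrt L]$, so it suffices to treat one of them, in the variable $\zeta$. Fix $\alpha'>\alpha$, with $\alpha'<1$ if $\alpha<1$. For large $j$, put $N=2^j$ and $\eta=N^{-\alpha'}$. Let $F_j$ be the sum of $\ell_{\mathcal I}$ over all dyadic subintervals $\mathcal I$ of $[N,2N)$. Their lengths add up to $(j+1)N$. Define
\[
\mathcal B_j=\big\{\zeta\in[-\tfrac14,\tfrac14]:F_j(\zeta)>2C_1(j+1)N\eta\big\}.
\]
If $\mathcal B_j$ contains $M$ points at mutual distances at least $\eta$, Lemma \ref{lem:sieve} gives $2M\eta\le\delta^2/\eta+M\eta$. Hence $\mathcal B_j$ is covered by at most $\delta^2/\eta^2=2^{2j(\alpha'-\beta)}$ intervals of length $2\cdot2^{-j\alpha'}$. Consequently
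\[
\dim_H\Big(\limsup_j\mathcal B_j\Big)\le2(1-\beta/\alpha').
\]

Suppose that $\zeta$ lies in only finitely many $\mathcal B_j$. Every initial segment of $[2^j,2^{j+1})$ is a disjoint union of at most $j+1$ dyadic intervals. By \eqref{norm} and the Cauchy--Schwarz inequality, for large $j$ the logarithm of the norm of its product is at most
\[
F_j+\sqrt{2(j+1)F_j}\le Cj\big(2^{j(1-\alpha')}+2^{j(1-\alpha')/2}\big).
\]
The sum of these bounds over $j\le\log_2n$ is $O(1)$ if $\alpha=1$, and $o(n^{1-\alpha})$ if $\alpha<1$. In both cases $\ln\|T_{[0,n)}^{\pm1}\|=o(\xi(t_n))$, by Lemma \ref{lem:normal}(ii). Thus $\ln\|z_n\|^2=-(1+o(1))\xi(t_n)$, and $\Gamma=-1$ by Lemma \ref{lem:pos}. Finally let $\alpha'\downarrow\alpha$.
\end{proof}

We turn to the examples. On widely separated blocks of iterations, we repeat a random pattern of steps periodically. The randomness gives the pattern Fourier components at many frequencies, and the repetition lets their effects accumulate.

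Fix $\beta\in(0,\alpha)$ and $\tau\in(0,2/\sqrt L)$. Choose integers with $N_1$ large and $N_{j+1}\ge e^{N_j}$, and put
\[
\gamma_j=N_j^{-\alpha}\ln^2N_j,\qquad
\eta_j=\begin{cases}N_j^{-2\beta}/\gamma_j,&\beta\ge\alpha/2,\\1/j,&\beta<\alpha/2,\end{cases}\qquad
K_j=\Big\lceil\frac{\eta_j}{\gamma_j}\Big\rceil,\qquad\delta_j=\frac{\eta_j}{\sqrt{K_j}} .
\]
In both cases,
\begin{equation}\label{params}
\eta_j\to0,\qquad K_j\to\infty,\qquad K_j=o(N_j),\qquad K_j\gamma_j\sim\eta_j,\qquad\delta_j\le\sqrt{\eta_j\gamma_j}=O(N_j^{-\beta}).
\end{equation}
Let $e_{j,l}$, for $j\ge1$ and $0\le l<K_j$, be independent uniform random signs. Define
\begin{equation}\label{random}
\tau_n=\begin{cases}\tau+\delta_je_{j,l},&N_j\le n<2N_j\ \text{ and }\ n-N_j\equiv l\pmod{K_j},\\ \tau,&n\notin\bigcup_j[N_j,2N_j).\end{cases}
\end{equation}
The steps are determined recursively by $h_n=\tau_n/\Omega(t_n)$. For large $N_1$, every realization is $\beta$-regular and satisfies $\tau_n=\tau+O(n^{-\beta})$.

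We parametrize the curvature by $\varphi=\varphi(s)$, where $s=\tau\sqrt\lambda/2$. This is a diffeomorphism from $(0,L]$ onto an interval $\mathcal J\subset(0,\pi)$. Put
\[
E_j=\{\varphi:\operatorname{dist}(K_j\varphi,\pi\mathbb Z)\le\eta_j/100\},\qquad E=\big(\mathcal J\setminus\{\pi/2\}\big)\cap\limsup_jE_j.
\]

\begin{lemma}\label{lem:growth}
For each fixed $\varphi\in E$, the steps \eqref{random} give $\Gamma(\lambda)=+\infty$ almost surely.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\varphi$, but not on the signs. Use the fixed coordinates $\hat Z_n=P(s)z_n$. The matrix of step $n$ is
\begin{equation}\label{onestep}
R(\varphi)\Big(I+(\tau_n-\tau)A+O\big((\tau_n-\tau)^2+\varepsilon_n\big)\Big),\qquad A=\omega P(s)S(2s)^{-1}S'(2s)P(s)^{-1}.
\end{equation}
Since $S(\theta)^{-1}S'(\theta)=\left(\begin{smallmatrix}-\theta&1\\-1-\theta^2&\theta\end{smallmatrix}\right)$, the matrix $A$ is traceless and $A_{11}=-2s^2\omega$. In particular its symmetric part is nonzero.

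Take a large $j$ with $\varphi\in E_j$, and drop the index $j$. Condition on the signs of the earlier blocks. They determine $\hat Z_N$. Let $W$ be the orthogonal reflection that fixes $\hat Z_N$, and put
\[
A_l=R(-l\varphi)AR(l\varphi),\qquad X=K^{-1/2}\sum_{l<K}e_lA_l .
\]

\textit{Step 1: the linear term.} The skew part of $A_l$ does not depend on $l$. Its symmetric part rotates through the angle $2\varphi$ at each step, in the plane of traceless symmetric matrices. Since $e^{2\ii\varphi}\ne1$ and $e^{4\ii\varphi}\ne1$, the averages of $e^{2\ii l\varphi}$ and $e^{4\ii l\varphi}$ over $l<K$ tend to zero. By Lindeberg's central limit theorem, $X$ converges in law to a centered Gaussian matrix. The skew and symmetric parts of the limit are independent, and the symmetric part is isotropic and nondegenerate in that plane.

The support of the limit therefore contains all reflections. Covering this compact set by a finite $\frac1{200}$-net, we find $c>0$, independent of $W$ and of large $j$, such that
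\begin{equation}\label{event1}
\|X-W\|\le1/100
\end{equation}
has probability at least $2c$.

\textit{Step 2: one period.} Define $\Pi_0=I$ and $\Pi_{l+1}=(I+\delta e_lA_l)\Pi_l$. This is a martingale, and
\[
\Pi_K-I-\eta X=\delta\sum_{l<K}e_lA_l(\Pi_l-I).
\]
Martingale increments are orthogonal for the Frobenius inner product, so $\mathbb E\|\Pi_{l+1}\|_F^2\le(1+C\delta^2)\mathbb E\|\Pi_l\|_F^2$. Using $K\delta^2=\eta^2$, we obtain successively, for $l\le K$,
\[
\mathbb E\|\Pi_l\|_F^2\le C,\qquad\mathbb E\|\Pi_l-I\|_F^2\le C\eta^2,\qquad\mathbb E\|\Pi_K-I-\eta X\|_F^2\le C\eta^4.
\]
By the inequalities of Doob and Chebyshev, with probability $1-O(\eta^2)$,
\begin{equation}\label{event2}
\max_{l\le K}\|\Pi_l-I\|\le\tfrac12,\qquad\|\Pi_K-I-\eta X\|\le\eta/100.
\end{equation}
Call the block \textit{successful} if \eqref{event1} and \eqref{event2} hold. This has conditional probability at least $c$.

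By \eqref{onestep}, the matrix of any complete period in a successful block is
\[
R(K\varphi)\prod_{l<K}(I+\delta e_lA_l+\Delta_l)=R(K\varphi)\,\Pi_K\prod_{l<K}(I+\Pi_{l+1}^{-1}\Delta_l\Pi_l),
\]
with later factors on the left. The remainders $\Delta_l$ depend on the period, but are all $O(\delta^2+N^{-\alpha})$. By \eqref{params} and \eqref{event2}, the last product is
\[
I+O(\eta^2+\eta/\ln^2N)=I+o(\eta).
\]
Since $\varphi\in E_j$, the rotation $R(K\varphi)$ is within $\eta/100$ of $I$ or $-I$. Hence every complete period has a matrix of the form
\begin{equation}\label{period}
\pm\big(I+\eta(W+\Delta)\big),\qquad\|\Delta\|\le1/10.
\end{equation}

\textit{Step 3: growth.} Choose orthonormal coordinates $(v_1,v_2)$ in which $W=\diag(1,-1)$. If $|v_2|\le|v_1|$, the image $v^+$ of $v$ under \eqref{period} satisfies
\[
|v_1^+|\ge(1+\eta/2)|v_1|,\qquad|v_2^+|\le(1-\eta/2)|v_1|.
\]
The cone $|v_2|\le|v_1|$ is thus invariant, and $\hat Z_N$ lies on its axis. At $n=N+K\lfloor N/K\rfloor$, the relations \eqref{params} give
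\[
\ln\|\hat Z_n\|\ge\ln\|\hat Z_N\|+\tfrac14N^{1-\alpha}\ln^2N .
\]

The inverse of each step has norm at most $C$, and at most $1+C\varepsilon_i$ when $\tau_i=\tau$. Since $N_{j-1}\le\ln N$, Lemma \ref{lem:normal}(ii) gives
\[
\ln\|\hat Z_N\|\ge-CN_{j-1}-C\sum_{i<N}\varepsilon_i\ge-CN^{1-\alpha}\ln N,\qquad\xi(t_n)\le CN^{1-\alpha}\ln N .
\]
So $\ln\|z_n\|^2/\xi(t_n)$ is at least a positive constant times $\ln N$ at the end of each late successful block. Infinitely many blocks have conditional success probability at least $c$. Almost surely infinitely many of them succeed, and Lemma \ref{lem:pos} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:size}
If $\beta\ge\alpha/2$, then $\dim_HE\ge2(1-\beta/\alpha)$. If $\beta<\alpha/2$, then $E$ has full measure in $\mathcal J$.
\end{lemma}

\begin{proof}
The set $E_j$ consists of intervals of length $\eta_j/(50K_j)\asymp\gamma_j$, whose centers are spaced $\pi/K_j$ apart.

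Suppose that $\beta\ge\alpha/2$. We use the following estimate for Cantor sets \cite[Example 4.6]{Fal03}. If each interval of level $j-1$ contains at least $M_j\ge2$ intervals of level $j$, separated by gaps of length at least $g_j$, with $g_j$ decreasing, then the limit set has dimension at least
\[
\liminf_{j\to\infty}\frac{\ln(M_1\cdots M_{j-1})}{-\ln(M_jg_j)}.
\]
Start from a component of some $E_{j_0}$ inside $\mathcal J\setminus\{\pi/2\}$, with $j_0$ large. At each later level keep the components of $E_j$ contained in the preceding level. We can take $M_j\asymp\gamma_{j-1}K_j$ and $g_j=1/K_j$. Since $N_j\ge e^{N_{j-1}}$, we have $\ln M_j\sim\ln K_j\sim2(\alpha-\beta)\ln N_j$. Also $-\ln(M_jg_j)\sim\alpha\ln N_{j-1}$. The limit set lies in $E$ and has dimension at least $2(\alpha-\beta)/\alpha$.

Suppose that $\beta<\alpha/2$. Then $E_j$ occupies the proportion $1/(50\pi j)$ of each of its periods. Fix $j_0$ and put $U_j=(0,\pi)\setminus\bigcup_{j_0\le i\le j}E_i$. The set $U_{j-1}$ has $O(N_{j-1})$ components, so
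\[
|U_j|\le\Big(1-\frac1{50\pi j}\Big)|U_{j-1}|+\frac{CN_{j-1}}{K_j}.
\]
The last term is summable, so $\sum_j|U_{j-1}|/j<\infty$. As $|U_j|$ is nonincreasing, it tends to zero. This holds for every $j_0$, so $\limsup_jE_j$ has full measure.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}(iii)]
The exponent $\Gamma$ is a Borel function of the signs and of $\varphi$. Let $\mathfrak m$ be a finite Borel measure concentrated on $E$. By Lemma \ref{lem:growth} and Fubini's theorem, almost every choice of signs gives $\Gamma=+\infty$ at $\mathfrak m$-almost every $\varphi$.

If $\beta<\alpha/2$, take Lebesgue measure and apply Lemma \ref{lem:size}. If $\beta\ge\alpha/2$, let $D<2(1-\beta/\alpha)$ be a positive rational number. Lemma \ref{lem:size} and Frostman's lemma give a probability measure on $E$ whose mass on each interval of length $l$ is at most $Cl^D$. Any set of positive mass then has dimension at least $D$. Almost every choice of signs works for all these countably many measures at once. For such a choice, $\{\Gamma=+\infty\}$ has dimension at least $2(1-\beta/\alpha)$, and part (ii) gives equality. Passing from $\varphi$ to $\lambda$ preserves dimension and null sets.
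\end{proof}

\section{Conclusions and Outlook}\label{sect:5}
Under condition \eqref{frozen}, the undamped part of each symplectic Euler step is a rotation in suitable coordinates. These coordinates depend on the step-size, and stability is decided by whether the damping absorbs the distortion caused by changing them. We have found the threshold for arbitrary steps and for monotone steps. For slowly varying steps, the damping exponent produces two transitions: unstable curvatures can occur when $\beta<\alpha$, and they can have full measure when $\beta<\alpha/2$.

Some borderline cases are not settled here. At the thresholds of Theorems \ref{thm:arb} and \ref{thm:mono}, the growth exponent alone does not decide boundedness. At $\beta=\alpha$ and $\beta=\alpha/2$, we determine the largest dimension of the unstable set, but not when that set is nonempty or has positive measure. Finally, our counterexamples apply to any class of objectives containing the quadratics, whereas our stability statements are linear. It would be interesting to find the constant that replaces $\pi$ for the scheme \eqref{SE} when $f$ ranges over all smooth strongly convex functions.

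\end{document}
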